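\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tnorm}[1]{\lVert #1\rVert^2}

\title{Acceleration by Reflection: A short proof that accelerated gradient methods generate underestimate sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jahani, Gudapati, Ma, Tappenden and Tak\'a\v{c} proved that an accelerated proximal gradient method for strongly convex problems can certify its own progress. The gap between the objective value and the minimum of a quadratic lower bound shrinks by the factor $1-\sqrt{\mu/L}$ at every iteration. We give a short proof of this theorem, for the same algorithm and with the same constants. The lower bound is evaluated at the reflection of the query point in the midpoint of the two current iterates, and the contraction then follows from the convexity of a single quadratic. No squared norm is expanded, and the recurrences for the minimizer and the minimum of the lower bound are not used. The argument covers the smooth version of the method without change.
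\end{abstract}

\section{Introduction}

This paper concerns the composite minimization problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\{F(x):=f(x)+h(x)\},
\end{equation}
where $h:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex, and $f$ satisfies the following condition.

\begin{assumption}\label{ass}
The function $f$ is differentiable, and there are constants $0<\mu\le L$ such that, for all $x,y\in\R^n$,
\begin{equation}\label{eq:ass}
\tfrac\mu2\tnorm{x-y}\le f(x)-f(y)-\ve{\nabla f(y)}{x-y}\le\tfrac L2\tnorm{x-y}.
\end{equation}
\end{assumption}

The minimizer is written $x^*$, and $F^*:=F(x^*)$. All algorithms start from a point $x_0$ at which $F$ is finite.

Nesterov's accelerated methods \cite{Nesterov04,Nesterov13} solve \eqref{eq:problem} to accuracy $\epsilon$ in $O(\sqrt{L/\mu}\,\log(1/\epsilon))$ iterations. Their classical analysis uses estimate sequences, which need not lie below $F$. Building on the geometric descent method of \cite{Bubeck15}, the authors of \cite{Drusvyatskiy18} showed that, for $h\equiv0$, the same rate is attained by averaging quadratic \emph{lower bounds}. This provides a computable certificate of optimality. Geometric descent was extended to composite problems in \cite{Chen17}. These three methods need a line search or a root-finding step.

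Jahani, Gudapati, Ma, Tappenden and Tak\'a\v{c} \cite{Jahani17} removed that step. Their main result \cite[Theorem~2]{Jahani17} concerns a method with fixed parameters, called ACUESA, whose certificate contracts by $1-\sqrt{\mu/L}$ at every iteration. Their proof derives a recurrence for the minimum of the lower bound, expands a squared distance, and checks that the resulting terms cancel or have the right sign.

Several other analyses of acceleration are available. Computable potentials based on intersections of balls appear in \cite{Karimi17,Paquette19}, and short Lyapunov proofs in \cite{Bansal17,Liu25}; see \cite{dAspremont21} for a survey. Closest to the present work are the similar-triangles arguments of \cite{Tseng08,Monteiro13,Gasnikov16}. Such an argument was recently used in \cite{Burns26} to obtain certificates for a different algorithm.

Two of our ingredients come from this line of work. Applying convexity to a lower model of $F$ is a device used in \cite{Tseng08,Monteiro13}. Our auxiliary point, written as a convex combination, occurs as the center of a proximal term in \cite{Ghadimi12,Lin14}. The step that we have not seen elsewhere is to recover the minimum of the new lower bound from its value and gradient \emph{at that point}. This step removes the calculation.

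\subsection{Contributions}
The four theorems below are due to \cite{Jahani17}. Our contribution lies in their proofs.
\begin{itemize}
\item \textbf{A short proof of the main theorem.} The contraction for ACUESA (Theorem~\ref{thm:acuesa}) follows from one gradient evaluation and one convexity inequality. The only preparatory lemma is the standard proximal gradient inequality, which is proved here.
\item \textbf{One argument for composite and smooth problems.} The smooth algorithms of \cite{Jahani17} use different lower bounds and receive separate proofs there. Here the same proofs serve both cases.
\end{itemize}

\subsection{Paper Outline}
Section~\ref{sec:ues} recalls underestimate sequences, and Section~\ref{sec:lb} constructs the lower bounds. Section~\ref{sec:composite} contains the main proof. Sections~\ref{sec:smooth} and~\ref{sec:adaptive} treat smooth problems and an adaptive choice of $L$, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} compares the argument with earlier ones.

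\section{Underestimate Sequences}\label{sec:ues}

We write $\psi^*$ for the minimum value of a function $\psi$.

\begin{definition}[\cite{Jahani17}]\label{def:ues}
Points $x_k$, functions $\varphi_k$ and weights $\alpha_k\in(0,1]$ form an Underestimate Sequence (UES) of $F$ if, for every $k\ge0$,
\begin{align}
\varphi_k(x)&\le F(x)\qquad\text{for all }x\in\R^n,\label{eq:ues1}\\
F(x_{k+1})-\varphi_{k+1}^*&\le(1-\alpha_k)\bigl(F(x_k)-\varphi_k^*\bigr).\label{eq:ues2}
\end{align}
\end{definition}

The definition in \cite{Jahani17} asks for $\alpha_k<1$. The four algorithms satisfy this whenever $\mu<L$, and we admit $\alpha_k=1$ only to include the case $\mu=L$.

By \eqref{eq:ues1} we have $\varphi_k^*\le F^*$, so iterating \eqref{eq:ues2} gives
\begin{equation}\label{eq:rate}
F(x_k)-F^*\le F(x_k)-\varphi_k^*\le\bigl(F(x_0)-\varphi_0^*\bigr)\prod_{j=0}^{k-1}(1-\alpha_j).
\end{equation}
An algorithm can therefore be stopped once $F(x_k)-\varphi_k^*\le\epsilon$. We leave this test out of the pseudocode, so that all sequences are infinite.

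\section{Quadratic Lower Bounds and Their Averages}\label{sec:lb}

\subsection{Preliminaries}

A \emph{$\mu$-quadratic} is a quadratic function with Hessian $\mu I$. Convex combinations of $\mu$-quadratics are again $\mu$-quadratics. A $\mu$-quadratic $\psi$ with minimizer $v$ equals $\psi^*+\frac\mu2\tnorm{\cdot-v}$. Hence, at every point $x$,
\begin{equation}\label{eq:quad}
\nabla\psi(x)=\mu(x-v)\qquad\text{and}\qquad\psi^*=\psi(x)-\tfrac1{2\mu}\tnorm{\nabla\psi(x)}.
\end{equation}

For $y\in\R^n$, let $\ell_y(x):=f(y)+\ve{\nabla f(y)}{x-y}+h(x)$. The proximal gradient step and the proximal gradient at $y$ are
\begin{equation}\label{eq:prox}
y^+:=\arg\min_x\bigl\{\ell_y(x)+\tfrac L2\tnorm{x-y}\bigr\},\qquad G_L(y):=L(y-y^+).
\end{equation}

\subsection{The Lower Bound for Composite Functions}

The next inequality is standard; see \cite{Nesterov04,Drusvyatskiy18,Chen17}.

\begin{lemma}\label{lem:lb}
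Let Assumption~\ref{ass} hold, let $y\in\R^n$ and put $g=G_L(y)$. Then, for all $x\in\R^n$,
\[
\varphi(x;y):=F(y^+)+\tfrac1{2L}\tnorm g+\ve g{x-y}+\tfrac\mu2\tnorm{x-y}\le F(x).
\]
\end{lemma}

\begin{proof}
The optimality condition in \eqref{eq:prox} says that $g$ is a subgradient of $\ell_y$ at $y^+$. Using in turn the left side of \eqref{eq:ass}, this subgradient, and the right side of \eqref{eq:ass}, we get
\[
F(x)-\tfrac\mu2\tnorm{x-y}\ge\ell_y(x)\ge\ell_y(y^+)+\ve g{x-y^+}\ge F(y^+)-\tfrac1{2L}\tnorm g+\ve g{x-y^+}.
\]
Finally, $\ve g{x-y^+}=\ve g{x-y}+\frac1L\tnorm g$.
\end{proof}

Given query points $y_k$ and weights $\alpha_k\in(0,1]$, put $q_k:=\varphi(\cdot\,;y_k)$ and
\begin{equation}\label{eq:average}
\varphi_0:=\varphi(\cdot\,;x_0),\qquad\varphi_{k+1}:=(1-\alpha_k)\varphi_k+\alpha_kq_k.
\end{equation}
Each $\varphi_k$ is a convex combination of $\mu$-quadratics lying below $F$. It is therefore a $\mu$-quadratic, and \eqref{eq:ues1} holds. Let $v_k$ be its minimizer.

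It remains to prove \eqref{eq:ues2} for each algorithm. We shall use only that $q_k$ is a $\mu$-quadratic, that $q_k\le F$, and that
\begin{equation}\label{eq:descent}
F(y_k^+)\le q_k(y_k)-\tfrac1{2L}\tnorm{g_k},\qquad\text{where }g_k:=\nabla q_k(y_k).
\end{equation}
Here $g_k=G_L(y_k)$, and \eqref{eq:descent} holds with equality by the definition of $q_k$.

\begin{remark}[Implementation]\label{rem:implement}
Only $v_k$ and $\varphi_k^*$ need to be stored. By \eqref{eq:quad}, the function $\varphi(\cdot\,;y)$ has minimizer $y^{++}:=y-\frac1\mu G_L(y)$ and minimum $F(y^+)+(\frac1{2L}-\frac1{2\mu})\tnorm{G_L(y)}$. This gives $v_0$, $\varphi_0^*$ and $q_k^*$. Solving $\nabla\varphi_{k+1}=0$ and evaluating \eqref{eq:average} at the solution gives
\begin{align*}
v_{k+1}&=(1-\alpha_k)v_k+\alpha_ky_k^{++},\\
\varphi_{k+1}^*&=(1-\alpha_k)\bigl(\varphi_k^*+\tfrac\mu2\tnorm{v_{k+1}-v_k}\bigr)+\alpha_k\bigl(q_k^*+\tfrac\mu2\tnorm{v_{k+1}-y_k^{++}}\bigr).
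\end{align*}
These are the updates in \cite{Jahani17}, so the algorithms below are exactly the ones studied there. The proofs do not use these formulas.
\end{remark}

\section{Convergence Guarantees for Composite Functions}\label{sec:composite}

\subsection{The Unaccelerated Algorithm}

The method CUESA of \cite{Jahani17} takes $y_k=x_k$, $x_{k+1}=y_k^+$ and $\alpha_k=\alpha:=\mu/L$, with the lower bounds \eqref{eq:average}. Its analysis is not needed for the main theorem.

\begin{theorem}\label{thm:cuesa}
Under Assumption~\ref{ass}, CUESA generates a UES.
\end{theorem}

\begin{proof}
By \eqref{eq:average}, and then \eqref{eq:quad} applied to $q_k$ at $x_k$,
\[
\varphi_{k+1}^*\ge(1-\alpha)\varphi_k^*+\alpha q_k^*=(1-\alpha)\varphi_k^*+\alpha q_k(x_k)-\tfrac1{2L}\tnorm{g_k}.
\]
Subtract this from \eqref{eq:descent} and use $q_k(x_k)\le F(x_k)$ to obtain \eqref{eq:ues2}.
\end{proof}

\subsection{The Accelerated Algorithm}

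\begin{algorithm}[H]
\caption{ACUESA \cite{Jahani17}}\label{alg:acuesa}
\begin{algorithmic}[1]
\STATE Given $x_0$, let $\varphi_0=\varphi(\cdot\,;x_0)$ and $\alpha_k=\alpha:=\sqrt{\mu/L}$ for all $k$.
\FOR{$k=0,1,2,\dots$}
\STATE $y_k=(x_k+\alpha v_k)/(1+\alpha)$, where $v_k$ minimizes $\varphi_k$.
\STATE $x_{k+1}=y_k^+$.
\STATE $\varphi_{k+1}=(1-\alpha)\varphi_k+\alpha q_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By \eqref{eq:descent}, the value $F(x_{k+1})$ lies $\frac1{2L}\tnorm{g_k}$ below $q_k(y_k)$. The proof exhibits a point $p$ such that $\varphi_{k+1}^*$ lies the same amount below $\varphi_{k+1}(p)$. It then suffices to compare $q_k(y_k)$ with $\varphi_{k+1}(p)$.

\begin{theorem}[Main theorem]\label{thm:acuesa}
Under Assumption~\ref{ass}, ACUESA generates a UES.
\end{theorem}

\begin{proof}
Let $p:=x_k+v_k-y_k$ be the reflection of $y_k$ in the midpoint of $x_k$ and $v_k$. Step~3 says that $x_k-y_k=\alpha(y_k-v_k)$. The left side equals $p-v_k$ and the right side equals $\alpha(x_k-p)$, so
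\begin{equation}\label{eq:reflect}
p=(1-\alpha)v_k+\alpha y_k\qquad\text{and}\qquad y_k=(1-\alpha)x_k+\alpha p.
\end{equation}
By the first identity,
\[
\nabla\varphi_{k+1}(p)=(1-\alpha)\mu(p-v_k)+\alpha\mu(p-y_k)+\alpha g_k=\alpha g_k.
\]
Since $\alpha^2/\mu=1/L$, \eqref{eq:quad} gives $\varphi_{k+1}^*=\varphi_{k+1}(p)-\frac1{2L}\tnorm{g_k}$. Subtracting this from \eqref{eq:descent},
\begin{align*}
F(x_{k+1})-\varphi_{k+1}^*&\le q_k(y_k)-\alpha q_k(p)-(1-\alpha)\varphi_k(p)\\
&\le(1-\alpha)\bigl(q_k(x_k)-\varphi_k(p)\bigr)\\
&\le(1-\alpha)\bigl(F(x_k)-\varphi_k^*\bigr).
\end{align*}
The middle step is the convexity of $q_k$, applied to the second identity in \eqref{eq:reflect}. The last step uses $q_k\le F$ and $\varphi_k\ge\varphi_k^*$.
\end{proof}

Together with \eqref{eq:rate}, this gives the accelerated rate.

\begin{corollary}\label{cor:acuesa}
Under Assumption~\ref{ass}, the iterates of ACUESA satisfy, for all $k\ge0$,
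\[
F(x_k)-F^*\le F(x_k)-\varphi_k^*\le\Bigl(1-\sqrt{\tfrac\mu L}\Bigr)^k\bigl(F(x_0)-\varphi_0^*\bigr).
\]
\end{corollary}

The two proofs show where the square root comes from. Theorem~\ref{thm:cuesa} applies \eqref{eq:quad} \emph{before} averaging, and loses $\frac\alpha{2\mu}\tnorm{g_k}$. Theorem~\ref{thm:acuesa} applies it \emph{after} averaging, and loses only $\frac1{2\mu}\tnorm{\alpha g_k}$. In both cases the loss is matched by the gain $\frac1{2L}\tnorm{g_k}$ in \eqref{eq:descent}. The query point is explained as well, since for $\alpha<1$ eliminating $p$ from \eqref{eq:reflect} returns Step~3.

\section{Convergence Guarantees for Smooth Functions}\label{sec:smooth}

Let $h\equiv0$, so that $y^+=y-\frac1L\nabla f(y)$. The methods SUESA and ASUESA of \cite{Jahani17} arise from CUESA and ACUESA, respectively, when $\varphi(x;y)$ is replaced throughout by
\[
\phi(x;y):=f(y)+\ve{\nabla f(y)}{x-y}+\tfrac\mu2\tnorm{x-y}.
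\]
Write $\phi_k$ for the resulting averages \eqref{eq:average}.

\begin{theorem}\label{thm:suesa}
Under Assumption~\ref{ass}, SUESA generates a UES. In particular, $f(x_k)-\phi_k^*\le(1-\mu/L)^k(f(x_0)-\phi_0^*)$.
\end{theorem}

\begin{theorem}\label{thm:asuesa}
Under Assumption~\ref{ass}, ASUESA generates a UES. In particular, $f(x_k)-\phi_k^*\le(1-\sqrt{\mu/L})^k(f(x_0)-\phi_0^*)$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:suesa} and~\ref{thm:asuesa}]
Each $\phi(\cdot\,;y)$ is a $\mu$-quadratic, and it lies below $f$ by the left side of \eqref{eq:ass}. The right side of \eqref{eq:ass}, at $x=y_k^+$ and $y=y_k$, is \eqref{eq:descent} for $q_k=\phi(\cdot\,;y_k)$. The proofs of Theorems~\ref{thm:cuesa} and~\ref{thm:acuesa} therefore apply unchanged, and \eqref{eq:rate} gives the rates.
\end{proof}

\section{An Adaptive Choice of $L$}\label{sec:adaptive}

Each proof involves a single iteration, and it uses the right side of \eqref{eq:ass} at a single pair of points. Iteration $k$ may thus be run with any $L_k\ge\mu$ in place of $L$, both in the step and in $\alpha_k$, provided that
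\begin{equation}\label{eq:test}
f(y_k^+)\le f(y_k)+\ve{\nabla f(y_k)}{y_k^+-y_k}+\tfrac{L_k}2\tnorm{y_k^+-y_k}.
\end{equation}
In the composite case, the step from $x_0$ that defines $\varphi_0$ must pass the same test. All four methods then still generate a UES.

\begin{remark}
For $h\equiv0$, \eqref{eq:test} is the test proposed in \cite[Section~6]{Jahani17}. For composite problems that section asks only for $F(y_k^+)\le F(y_k)-\frac1{2L_k}\tnorm{G_{L_k}(y_k)}$, which does not ensure $q_k\le F$. For example, take $f(x)=2x^2$, $h(x)=4\max\{x,0\}$, $\mu=1$, $L_k=2$ and $y_k=1$. Then $y_k^+=-1$ and $G_{L_k}(y_k)=4$, so the weaker test holds with equality, yet $q_k(0)=\frac52>F(0)$. The theorems for fixed $L$ are not affected.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The contraction of the optimality certificate of ACUESA rests on the two identities \eqref{eq:reflect}, which are reflections of each other. The first locates a point where the averaged lower bound has gradient $\alpha g_k$. The second allows convexity to compare that point with the previous iterate. This proves the accelerated guarantees of \cite{Jahani17} for both composite and smooth problems.

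\appendix
\section{Comparison with Earlier Proofs}\label{app}

Our proof uses the same information about $F$ as the classical ones, namely Lemma~\ref{lem:lb} or its smooth counterpart. The difference lies in the work needed after that lemma.

\paragraph{The original proof.} The argument in \cite{Jahani17} follows the pattern of \cite[Section~2.2]{Nesterov04}. Three lemmas lead to a formula for $\varphi_{k+1}^*$ that involves $\tnorm{v_k-y_k^{++}}$. This square is expanded, and the coefficients of $\tnorm{g_k}$, $\ve{g_k}{x_k-y_k}$ and $\tnorm{x_k-y_k}$ are collected. The proof of Theorem~\ref{thm:acuesa} replaces the three lemmas by \eqref{eq:quad}, and it produces no cross terms.

\paragraph{Geometric proofs.} The arguments in \cite{Bubeck15,Chen17,Karimi17,Paquette19} rest on a lemma that encloses the intersection of two balls in a smaller ball. The argument in \cite{Drusvyatskiy18} uses the corresponding formula for an optimal average of quadratics, with a distinction of cases. No such lemma is needed here.

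\paragraph{Lyapunov proofs.} The concise proof in \cite[Theorem~8]{Liu25} treats $h\equiv0$ and shows that $V_{k+1}\le(1-\alpha)V_k$ for the potential
\[
V_k:=F(x_k)-F^*+\tfrac\mu2\tnorm{v_k-x^*}.
\]
It expands $\tnorm{v_{k+1}-x^*}$ into six terms, applies a three-point identity and cancels the inner products. Because $V_k$ involves $x^*$, it is not a computable certificate. Its contraction along the iterates of ACUESA follows from Theorem~\ref{thm:acuesa} by one addition. Indeed, $q_k(x^*)\le F^*$ gives $\varphi_{k+1}(x^*)-F^*\le(1-\alpha)(\varphi_k(x^*)-F^*)$, and adding \eqref{eq:ues2} yields $V_{k+1}\le(1-\alpha)V_k$.

\paragraph{Similar triangles.} The shortest alternative we know is to adapt the arguments of \cite{Tseng08,Ghadimi12,Monteiro13} to ACUESA. One evaluates $\varphi_{k+1}$ at $v_{k+1}$ and splits $q_k$ into an affine part and a squared distance. The squared distances from $v_{k+1}$ to $v_k$ and to $y_k$ are merged, by convexity, into $\tnorm{v_{k+1}-p}$. One then verifies
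\[
x_{k+1}=(1-\alpha)x_k+\alpha v_{k+1}\qquad\text{and}\qquad x_{k+1}-y_k=\alpha(v_{k+1}-p),
\]
and reassembles the affine and quadratic parts into $F(x_{k+1})$. That route also needs both identities in \eqref{eq:reflect}. Evaluating at $p$ dispenses with the splitting, the merging and the two relations above, and $v_{k+1}$ never enters the proof.

\end{document}
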